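# Intuitionistic Grammar Logics Beyond Regularity: A Dichotomy for Global Consequence and the Degrees of Theoremhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which intuitionistic grammar logics over a finite alphabet have a decidable global consequence relation. The set of seriality and path axioms is arbitrary: it need not be finite or regular. Global consequence is decidable *iff* it has the finite model property, *iff* all sufficiently long walks in the frames of the logic have a shortcut, *iff* the corresponding classical logic is locally tabular. The first three conditions remain equivalent when converses are dropped from both the axioms and the formulae. For theoremhood, we show that no effective criterion exists. Finitely axiomatized logics with converses and seriality realize every recursively enumerable Turing degree, and the decidable ones form a $\Sigma^0_3$-complete set.

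## 1 Introduction

*Grammar logics*, due to Fariñas del Cerro and Penttonen [13], are multi-modal logics whose axioms are read off the productions of a grammar. Their decision problem depends on that grammar. It is undecidable for context-free grammars in general [1], and decidable for regular grammars, even with converse modalities [9].

Lyon [16] introduced *intuitionistic grammar logics*, which extend the intuitionistic modal logics of [25,27] and the tense logic of [12] to many modalities. He proved completeness for every set of seriality axioms and intuitionistic path axioms. He also proposed to identify decidable fragments and to investigate applications in knowledge representation. The central problem in such applications is *global consequence*, that is, reasoning from assumptions that hold at every world.

It has since been shown that validity is undecidable when the logic is part of the input [18]. On the positive side, the so-called simple logics are decidable [17], and the tense logics with axioms among T, B and D have the finite model property [19]. Girlando et al. [15] gave a decision procedure for $\mathsf{IS4}$ and $\mathsf{IK4}$, Piazza [24] decided $\mathsf{IK4}$ by means of Kruskal's theorem, and Fernández-Duque [14] proved that $\mathsf{IK4}$ has the finite model property. These positive results concern particular axioms. Here we consider all sets of axioms over a finite alphabet, and prove two theorems.

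The first (Thm. 2) is a dichotomy. Say that a walk has a *shortcut* if two of its steps carry the same character $x$, and the source of the earlier step is $x$-related to the target of the later one. If all walks of some fixed length in the frames of the logic have a shortcut, then global consequence is decidable and has the finite model property. Otherwise it has neither property. This holds for the logics of [16], where the criterion is equivalent to local tabularity of the classical logic. It also holds when axioms and formulae are both converse-free, where the positive half includes $\mathsf{IK4}$ and $\mathsf{IS4}$. In both cases, decidability *implies* that the logic is finitely axiomatizable and that its derivable path axioms form regular languages.

The second (Thm. 3) assigns to each finitely presented group a finitely axiomatized logic, with converses and seriality, whose set of theorems has the Turing degree of the word problem. Hence every recursively enumerable degree occurs, the decidable logics cannot be effectively listed, and no single proof-search procedure decides all of them. Simulating word problems in modal logic is an old idea (see [7]); here it is done with seriality and context-free path axioms alone. Michaliszyn [20] recently showed that decidability is undecidable for classical elementary modal logics.

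We fix the definitions in Sect. 2. The negative half of the dichotomy is proved in Sect. 3 and the positive half in Sect. 4. Theoremhood is treated in Sect. 5, and Sect. 6 concludes.

## 2 Intuitionistic Grammar Logics

Let $\Sigma=\Sigma^+\cup\Sigma^-$ be a **finite** non-empty alphabet, with an involution $x\mapsto\bar x$ exchanging the disjoint sets of *forward* and *backward* characters. For $\Delta\subseteq\Sigma$, the language $\mathcal L(\Delta)$ is given by
$$A::=p\mid\bot\mid A\lor A\mid A\land A\mid A\supset A\mid\langle x\rangle A\mid[x]A\qquad(x\in\Delta).$$
Negation $\neg$, equivalence $\equiv$ and $\top$ are defined as usual. For a word $s=x_1\cdots x_n$, we put $\bar s=\bar x_n\cdots\bar x_1$. We write $\langle s\rangle$ and $[s]$ for the iterated modalities, and $R_s$ for the composition of $R_{x_1},\dots,R_{x_n}$ in this order.

Throughout, $\mathcal A$ is any set of axioms of the following two forms.

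| Name | Axiom | Frame condition |
|---|---|---|
| $\mathrm D_x$ | $[x]A\supset\langle x\rangle A$ | $R_x$ is serial |
| $x\to s$ | $(\langle s\rangle A\supset\langle x\rangle A)\land([x]A\supset[s]A)$ | $R_s\subseteq R_x$ |

**Definition 1 (Frames and Models).** An *$\mathcal A$-frame* is a non-empty set with relations $R_x$ ($x\in\Sigma$) such that $R_{\bar x}$ is the converse of $R_x$ and the frame conditions of $\mathcal A$ hold. A (bi-relational) *$\mathcal A$-model* is an $\mathcal A$-frame with a preorder $\le$ and a $\le$-monotone valuation, such that:

- (F1) if $wR_xv\le v'$, then $w\le w'R_xv'$ for some $w'$;
- (F2) if $wR_xv$ and $w\le w'$, then $w'R_xv'$ for some $v'\ge v$.

The propositional connectives are interpreted intuitionistically. We have $w\Vdash\langle x\rangle A$ *iff* $v\Vdash A$ for some $v$ with $wR_xv$, and $w\Vdash[x]A$ *iff* $v\Vdash A$ whenever $w\le w'R_xv$.

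Truth persists along $\le$, and the theorems of $\mathsf{IK_m}(\Sigma,\mathcal A)$ are exactly the formulae true at all worlds of all $\mathcal A$-models [16]. Note that frames carry no order. They form a first-order definable class, closed under direct products and disjoint unions.

We treat two settings together, and always assume that we are in one of them.

- In the **two-way setting**, $\Delta=\Sigma$ and $\mathcal A$ is arbitrary.
- In the **one-way setting**, $\Delta=\Sigma^+$ and only forward characters occur in $\mathcal A$.

**Definition 2 (Global Consequence).** For finite $\Gamma\cup\{A\}\subseteq\mathcal L(\Delta)$, a *countermodel* is an $\mathcal A$-model in which $\Gamma$ holds at every world and $A$ fails at some world. We write $\Gamma\models A$ if there is none. Global consequence has the *finite model property* (FMP) if there is a finite countermodel whenever $\Gamma\not\models A$.

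**Definition 3 (Shortcut Property).** A *walk* is a finite or infinite sequence $c_0R_{x_0}c_1R_{x_1}c_2\cdots$ with all $x_i\in\Delta$. Its $i$-th *step* goes from $c_i$ to $c_{i+1}$. A *shortcut* is a pair $i<j$ with $x_i=x_j$ and $c_iR_{x_i}c_{j+1}$. We say that $\mathcal A$ has the *shortcut property* if, for some bound $\ell$, every walk of length $\ell$ in every $\mathcal A$-frame has a shortcut.

For $x\in\Delta$, let
$$L_x=\{s\in\Delta^*\mid R_s\subseteq R_x\text{ in every }\mathcal A\text{-frame}\}.$$
This language contains $x$ and the right side of each axiom $x\to s$ in $\mathcal A$. It is closed under replacing a character $y$ by a word of $L_y$. In the two-way setting, $s\in L_x$ *iff* $\bar s\in L_{\bar x}$.

A *graph* is a non-empty set with relations $E_x$ ($x\in\Delta$), where $E_{\bar x}$ is the converse of $E_x$ in the two-way setting. Its *closure* has the relations $R_x=\bigcup_{s\in L_x}E_s$ for $x\in\Delta$, together with their converses. By the facts just listed, the closure is an $\mathcal A$-frame provided $E_x$ is serial whenever $\mathrm D_x\in\mathcal A$.

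*Remark 1.* In the one-way setting, let $U$ be the closure of the graph on $\Delta^*$ with edges $s\,E_x\,sx$. In $U$ we have $sR_xt$ *iff* $t\in sL_x$. So the shortcut property with bound $\ell$ says that every word of length $\ell$ has a factor $xtx\in L_x$, for some $x$ and $t$. Building $U$ from the words derivable by the productions $x\to s$ also yields an $\mathcal A$-frame, so $L_x$ is just the set of words derivable from $x$. For finite non-erasing grammars, this is the unavoidability condition of Bucher, Ehrenfeucht and Haussler [6].

## 3 Undecidability

If the shortcut property fails, we shall find a walk along which a formula can pass information from each point to the next without interference.

**Definition 4 (Rigid Walk).** An infinite walk is *rigid* if its steps can be coloured with finitely many colours so that, whenever $i\ne j$ have the same colour, $x_i=x_j$ and $c_iR_{x_i}c_{j+1}$ fails.

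A relation $R$ is *difunctional* if any two successor sets $R(u)$ and $R(u')$ are equal or disjoint.

**Lemma 1.** *In the two-way setting, suppose that some $R_x$ is not difunctional in some $\mathcal A$-frame. Then some $\mathcal A$-frame contains a rigid walk without shortcuts.*

*Proof.* Take a frame $X$ with $uR_xv$, $u'R_xv$ and $u'R_xv'$, but not $uR_xv'$. Define points $u_i,v_i$ ($i\in\mathbb N$) of the power $X^{\mathbb N\times\{0,1\}}$ as follows.

| Coordinate | $u_i$ | $v_i$ |
|---|---|---|
| $(k,0)$ | $u$ if $i\le k$, else $u'$ | $v$ if $i\le k$, else $v'$ |
| $(k,1)$ | $u'$ if $i\le k+1$, else $u$ | $v'$ if $i\le k$, else $v$ |

Both $u_iR_xv_i$ and $u_{i+1}R_xv_i$ hold in every coordinate. Coordinate $(i,0)$ refutes $u_iR_xv_j$ for $j>i$, and coordinate $(j,1)$ refutes it for $j\le i-2$. Thus $u_iR_xv_j$ *iff* $j\in\{i-1,i\}$. The walk $u_0R_xv_0R_{\bar x}u_1R_xv_1\cdots$ therefore has no shortcut, and colouring its steps modulo 4 shows that it is rigid. ∎

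**Lemma 2.** *If $\mathcal A$ lacks the shortcut property, then some $\mathcal A$-frame contains a rigid walk whose points are distinct.*

*Proof.* The words that label shortcut-free walks form an infinite prefix-closed set. By König's lemma, this set contains all prefixes of some infinite word $x_0x_1\cdots$.

In the one-way setting, follow this word in $U$ and colour step $i$ by $(x_i,\,i\bmod 2)$. The word has no factor $xtx\in L_x$, so the walk has no shortcut. If $j<i$ have the same colour, then $j+1<i$, and $c_iR_{x_i}c_{j+1}$ fails by Remark 1.

In the two-way setting, Lem. 1 lets us assume that all relations are difunctional. By compactness, some $\mathcal A$-frame has an infinite shortcut-free walk. Colour each step by its character. Suppose that $j<i$, $x_i=x_j=x$ and $c_iR_xc_{j+1}$. Then $R_x(c_i)=R_x(c_j)$, so $c_jR_xc_{i+1}$, which is a shortcut. Hence the walk is rigid.

To make the points distinct, multiply by the frame on $\mathbb N$ in which every relation is $\mathbb N\times\mathbb N$, and replace $c_i$ by $(c_i,i)$. ∎

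We represent numbers by the Rieger–Nishimura formulae [23] in an atom $z$:
$$\delta_0=\bot,\qquad\eta_0=z,\qquad\delta_{n+1}=\delta_n\lor\eta_n,\qquad\eta_{n+1}=\eta_n\supset\delta_n.$$
Intuitionistic logic proves $\delta_m\supset\delta_n$ for $m\le n$, and $\eta_m\supset\delta_n$ for $m<n$. Coding counters by ladders of this kind follows Shehtman and Chagrov (see [8, Ch. 16]).

**Theorem 1 (Undecidability).** *In either setting, if $\mathcal A$ lacks the shortcut property, then the halting problem many-one reduces to global consequence, and global consequence lacks the FMP.*

*Proof.* We use machines with finitely many states, an initial state $q_0$, and finitely many registers $n_k$, initially $0$. A transition has a source state, a target state, and a test $n_i\le n_j$ or $n_i<n_j$. It adds $1$ to one register. Such a machine simulates a two-counter machine step by step: the counters are $n_1-n_2$ and $n_3-n_4$, and a fifth register is increased when neither counter changes. So the halting problem reduces to the non-existence of an infinite run [22].

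Fix a rigid walk $(c_i)$ in an $\mathcal A$-frame $X$, as in Lem. 2. Let $\kappa_i$ be the colour of step $i$. We use the *data atoms* $z,f,d_k,e_k$, and the *control atoms* $q$, $\mathit{out}_{\tau,\kappa}$ and $\mathit{in}_\kappa$ for states $q$, transitions $\tau$ and colours $\kappa$.

If $\tau$ increases register $k$, let $B^\tau$ result from $B$ by simultaneously substituting $d_k\lor e_k$ for $d_k$ and $e_k\supset d_k$ for $e_k$. Let $\mathit{Fail}_\tau$ be $e_j\supset d_i$ if the test of $\tau$ is $n_i\le n_j$, and $d_j\supset d_i$ if it is $n_i<n_j$. Let $\Gamma$ consist of all formulae below, where $x$ is the character of the colour $\kappa$, $q'$ is the target of $\tau$, and $p$ is a data atom.

1. $q\supset\bigvee\{\mathit{out}_{\tau,\kappa}\mid\tau\text{ has source }q,\ \kappa\text{ is a colour}\}$
2. $\mathit{out}_{\tau,\kappa}\supset\langle x\rangle(\mathit{in}_\kappa\land q')$
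3. $\mathit{out}_{\tau,\kappa}\land\mathit{Fail}_\tau\supset f$
4. $\mathit{out}_{\tau,\kappa}\land\langle x\rangle(\mathit{in}_\kappa\land p)\supset p^\tau$ and $\mathit{out}_{\tau,\kappa}\land p^\tau\supset[x](\mathit{in}_\kappa\supset p)$

Let $A$ be $q_0\land\bigwedge_k(\neg d_k\land(e_k\equiv z))\supset f$. We show that $\Gamma\not\models A$ *iff* the machine has an infinite run.

*From a countermodel to a run.* Say that $w$ *represents* the configuration $(q,\vec n)$ if $w\not\Vdash f$, while $w$ forces $q$, $d_k\equiv\delta_{n_k}$ and $e_k\equiv\eta_{n_k}$ for all $k$. Some world represents the initial configuration.

Let $w$ represent $(q,\vec n)$. By (1), it forces some $\mathit{out}_{\tau,\kappa}$ where $\tau$ has source $q$. The test of $\tau$ holds of $\vec n$, since otherwise $w\Vdash\mathit{Fail}_\tau$, contrary to (3). By (2), there is a $v$ with $wR_xv$ and $v\Vdash\mathit{in}_\kappa\land q'$.

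Consider the pairs $(w',v')$ with $w\le w'$, $v\le v'$ and $w'R_xv'$. By (4), $w'\Vdash p^\tau$ *iff* $v'\Vdash p$ for each data atom $p$. By (F1) and (F2), these pairs form a bisimulation for $\le$. Hence $w\Vdash B^\tau$ *iff* $v\Vdash B$, for every propositional formula $B$ in the data atoms. It follows that $v$ represents the configuration reached by $\tau$. Repeating this gives an infinite run.

*From a run to a countermodel.* Order $P=\mathbb N\cup\{\infty\}$ so that $\infty$ is least and, on $\mathbb N$, $m\sqsubseteq n$ *iff* $m=n$ or $m\ge n+2$. The sets
$$D_n=\{0,\dots,n-1\},\qquad Y_n=\{m\mid n\sqsubseteq m\}=\{0,\dots,n-2\}\cup\{n\}$$
are upward closed, and $D_n\cup Y_n=D_{n+1}$. The Heyting implication from $Y_n$ to $D_n$ is $\{m\mid m\not\sqsubseteq n\}=Y_{n+1}$.

On $P\times X$, let $\le$ act as $\sqsubseteq$ on the first coordinate and let $R_x$ act on the second, each leaving the other coordinate fixed. Conditions (F1), (F2) and the frame conditions hold.

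Let the run have configurations $(q_i,\vec n^{\,i})$ and transitions $\tau_i$. On $P\times\{c_i\}$, make the control atoms $q_i$, $\mathit{out}_{\tau_i,\kappa_i}$ and (if $i>0$) $\mathit{in}_{\kappa_{i-1}}$ true everywhere, and the other control atoms false. Interpret $z$ there by $\{0\}$, $f$ by $\mathbb N$, $d_k$ by $D_{n^i_k}$ and $e_k$ by $Y_{n^i_k}$. All atoms are false off the walk.

Then (1) and (2) hold. Formula (3) can only fail at a world $(\infty,c_i)$, with $\tau=\tau_i$. But $\mathit{Fail}_{\tau_i}$ is false there, because $D_m\subseteq D_n$ *iff* $m\le n$, and $Y_m\subseteq D_n$ *iff* $m<n$. By rigidity, $c_{i+1}$ is the only $R_{x_i}$-successor of $c_i$ carrying $\mathit{in}_{\kappa_i}$. So (4) follows from the two identities above. Finally, $A$ fails at $(\infty,c_0)$.

*Failure of the FMP.* Take the machine with one state, one register, and one transition, whose test is $n_1\le n_1$. It has an infinite run, so there is a countermodel. In any countermodel, each value $n$ is represented by some world, and by (3) that world refutes $\eta_n\supset\delta_n$. The truth sets of the formulae $\delta_n$ thus increase strictly, and the model is infinite. ∎

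## 4 Finite Models and Decidability

We first derive a well-quasi-ordering from the shortcut property. We then replace a countermodel by a finite frame that realizes the same finite trees, and recover the intuitionistic order from these trees.

A *labelled* graph or frame has a set of atoms attached to each point, and formulae are evaluated in it classically. The classical logic of $\mathcal A$ is *locally tabular* if, over any finite set of atoms, there are only finitely many formulae up to equivalence in labelled $\mathcal A$-frames.

**Definition 5 (Tree Formulae).** A *tree formula* is built from atoms and $\top$ by $\land$ and $\langle x\rangle$ ($x\in\Delta$). We say that $\theta'$ *entails* $\theta$ if $\theta$ holds wherever $\theta'$ does, in every labelled $\mathcal A$-frame. Tree formulae are *well-quasi-ordered* if every infinite sequence $(\theta_i)$ of them over finitely many atoms has $i<j$ such that $\theta_j$ entails $\theta_i$.

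We identify a tree formula with a finite rooted tree whose edges point away from the root and carry characters, and whose nodes carry sets of atoms. A *match* of a tree in a labelled graph or frame is a map preserving edges and atoms. The formula holds at $w$ *iff* some match sends the root to $w$.

### 4.1 Well-Quasi-Ordering

Connections between local tabularity and the shortening of paths were studied in [26]. The next proof exploits closure under products.

**Lemma 3.** *In the two-way setting, the shortcut property implies that the classical logic of $\mathcal A$ is locally tabular.*

*Proof.* Let $\ell$ be the bound. By Lem. 1, all relations in $\mathcal A$-frames are difunctional. Take an $\mathcal A$-frame $X$ labelled with finitely many atoms. Let $u\sim_0v$ if $u$ and $v$ have the same label. Let $u\sim_{n+1}v$ if $u\sim_0v$ and, for all $x$, the sets $R_x(u)$ and $R_x(v)$ meet the same $\sim_n$-classes. Say that $(u,v)$ has *rank* $n$ if $u\sim_nv$ but $u\not\sim_{n+1}v$.

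If $(u,v)$ has rank $n\ge1$, then for some $x$ the sets $R_x(u)$ and $R_x(v)$ meet the same $\sim_{n-1}$-classes but not the same $\sim_n$-classes. So $R_x(u)\times R_x(v)$ contains a pair of rank $n-1$. Starting from a pair of rank $\ell$, this gives a walk $(u_i,v_i)_{i\le\ell}$ in the $\mathcal A$-frame $X\times X$, where $(u_i,v_i)$ has rank $\ell-i$.

Let $i<j$ be a shortcut of this walk, with character $x$. Difunctionality gives $R_x(u_i)=R_x(u_j)$ and $R_x(v_i)=R_x(v_j)$. By step $i$, these two sets meet the same $\sim_{\ell-i-1}$-classes. By step $j$, they do not meet the same $\sim_{\ell-j}$-classes. This is impossible, as $\ell-j\le\ell-i-1$.

So no pair has rank $\ell$, and $\sim_\ell$ equals $\sim_n$ for all $n\ge\ell$. Since this also applies to disjoint unions, the truth of every formula at a point is determined by its $\sim_\ell$-type. There are only finitely many such types. ∎

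In the one-way setting we use a bounded stack, in the spirit of [6,11].

**Lemma 4.** *In the one-way setting, assume the shortcut property with bound $\ell$. There is a function $h:\Delta^*\to\{0,\dots,\ell-1\}$ with the following property. If $s$ ends in $x$, $h(st)=h(s)$, and $h(st')\ge h(s)$ for all prefixes $t'$ of $t$, then $xt\in L_x$.*

*Proof.* Let $\rho(\varepsilon)=\varepsilon$. To obtain $\rho(sy)$, form $\rho(s)y$, and if this word has a suffix $yry\in L_y$, replace the longest such suffix by $y$. A replacement produces a prefix of $\rho(s)$. So, by induction, no $\rho(s)$ has a factor $yry\in L_y$. By Remark 1, $h(s):=|\rho(s)|<\ell$.

Let $s,t$ be as in the statement, and write $\rho(s)=r_0x$. We claim that for each prefix $t'$ of $t$ we have $\rho(st')=r_0r_1$, where $r_1$ begins with $x$ and $R_{xt'}\subseteq R_{r_1}$ in all $\mathcal A$-frames. This is clear for $t'=\varepsilon$. When a character $y$ is appended, any replaced suffix lies inside $r_1y$, because the length stays at least $|r_0|+1$. The claim is thus preserved. For $t'=t$ we get $r_1=x$. ∎

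We need Friedman's extension of Kruskal's theorem [28]. Consider an infinite sequence of finite rooted trees whose vertices carry numbers from a fixed finite set. The theorem states that some tree embeds into a later one by an injective map $g$ that preserves order, meets and numbers, and satisfies the *gap condition*: if $v$ is a child of $u$, then every vertex strictly between $g(u)$ and $g(v)$ has a number at least that of $v$. See [10] for a related use of gap embeddings.

**Lemma 5.** *In either setting, the shortcut property implies that tree formulae are well-quasi-ordered.*

*Proof.* In the two-way setting this follows from Lem. 3. In the one-way setting, define the *height* of an edge $e$ to be $h(s)$, where $s$ labels the path from the root up to and including $e$.

Replace each edge $e$ from $u$ to $v$ by a path $u,e',e'',v$. Number $e''$ by the height of $e$. Give $e'$ a number $\ge\ell$ that codes the character and height of $e$. Give each original node a number $\ge\ell$, from a disjoint range, that codes its atoms and whether it is the root. Friedman's theorem yields $i<j$ and an embedding $g$ of the modified $\theta_i$ into the modified $\theta_j$. It preserves the root, original nodes and their atoms.

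Let $e$ be an edge of $\theta_i$ from $u$ to $v$ with character $x$. No number below $\ell$ occurs strictly between $g(u)$ and $g(e')$, or strictly between $g(e'')$ and $g(v)$. So $g(e')$ lies on the first edge of the path from $g(u)$ to $g(v)$, and $g(e'')$ lies on the last. Thus the first edge has character $x$, and both have the height of $e$. By the gap condition for $e',e''$, no edge of the path has smaller height. By Lem. 4, the label of the path belongs to $L_x$.

Composing $g$ with a match of $\theta_j$ in an $\mathcal A$-frame therefore gives a match of $\theta_i$. ∎

### 4.2 The Finite Model

In this subsection we assume that tree formulae are well-quasi-ordered. In the one-way setting we also assume the shortcut property.

Fix a countermodel $M$ for $\Gamma$ and $A$, and let $S$ be the set of their subformulae. For each $B\in S$, take new atoms $B^+$ and $B^-$. Label a world of $M$ with $B^+$ if it forces $B$, and with $B^-$ otherwise. Tree formulae will now be over these atoms.

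The finiteness argument in the next proof follows [3,11].

**Lemma 6.** *There is a finite labelled graph $F$, a quotient of $M$, in which the same tree formulae are satisfiable as in $M$.*

*Proof.* A *context* $\gamma$ is a tree formula with exactly one occurrence of an extra atom, and $\gamma[\theta]$ results from substituting $\theta$ for that atom. Let
$$Z_\gamma=\{\theta\mid\gamma[\theta]\text{ holds nowhere in }M\}.$$
A formula that entails a member of $Z_\gamma$ is in $Z_\gamma$. If $\gamma'$ entails $\gamma$, then $Z_\gamma\subseteq Z_{\gamma'}$.

There are only finitely many sets $Z_\gamma$. Otherwise, since contexts are well-quasi-ordered, there would be a chain $Z_0\subsetneq Z_1\subsetneq\cdots$ of them. Choose $\theta_i\in Z_{i+1}\setminus Z_i$. For some $i<j$, $\theta_j$ entails $\theta_i$. Then $\theta_j\in Z_{i+1}\subseteq Z_j$, a contradiction.

Say that $w$ *meets* $Z_\gamma$ if some member of $Z_\gamma$ holds at $w$. Identify worlds that have the same label and meet the same sets $Z_\gamma$. Let $F$ be the quotient, with an edge $[w]E_x[v]$ whenever $wR_xv$. Every tree formula satisfiable in $M$ is satisfiable in $F$.

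For the converse, we show by induction on $\theta$, for all $\gamma$ and $w$, that if $\theta\in Z_\gamma$ holds at $[w]$, then $w$ meets $Z_\gamma$. Atoms and $\top$ are immediate.

- For $\theta_1\land\theta_2$, the hypothesis for the context $\gamma[\cdot\land\theta_2]$ gives a $\theta_1'$ true at $w$ with $\theta_1'\land\theta_2\in Z_\gamma$. The hypothesis for $\gamma[\theta_1'\land\cdot]$ then gives a $\theta_2'$ true at $w$ with $\theta_1'\land\theta_2'\in Z_\gamma$.
- For $\langle x\rangle\theta_1$, take $w'\in[w]$ and $v$ such that $w'R_xv$ and $\theta_1$ holds at $[v]$. The hypothesis for $\gamma[\langle x\rangle\cdot]$ gives a $\theta_1'$ true at $v$ with $\langle x\rangle\theta_1'\in Z_\gamma$. So $w'$ meets $Z_\gamma$, and hence so does $w$.

For the trivial context $\gamma$, no world meets $Z_\gamma$. This proves the lemma. ∎

**Definition 6 (Patterns).** A *pattern* is a tree with a distinguished node, labelled only with atoms $B^+$. It *matches at* $u$ if some match sends the distinguished node to $u$. A pattern $P$ *implies* $Q$ if $Q$ matches wherever $P$ does, in every labelled $\mathcal A$-frame. In a labelled frame, put $u\preceq v$ if every pattern matching at $u$ matches at $v$.

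**Lemma 7.** *There is a finite labelled $\mathcal A$-frame $H$ such that:*

1. *the same labels occur, and the same tree formulae are satisfiable, in $H$ and in $M$;*
2. *each point labelled $(\langle x\rangle B)^+$ has an $R_x$-successor labelled $B^+$;*
3. *for each $u$, some pattern $P_u$ matches at exactly the points $v$ with $u\preceq v$;*
4. *the preorder $\preceq$ satisfies (F1) and (F2).*

*Proof.* **The frame.** We define a finite labelled graph $C$ with a label-preserving homomorphism onto $F$, such that every edge leaving the image of a vertex lifts to an edge leaving that vertex. In the two-way setting, let $C=F$.

In the one-way setting, view walks in $F$ as sequences of edges, with an empty walk at each vertex. If the edge $e$ has character $x$, a *detour* of $e$ is a walk that begins and ends with $e$ and has its label in $L_x$. This includes $e$ itself. Write
$$e_1\cdots e_n\Rightarrow\tau_1\cdots\tau_n$$
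if each $\tau_i$ is a detour of $e_i$. This relation is reflexive and transitive, and it preserves endpoints.

It is also confluent. Indeed, if $e\alpha$ and $e\beta$ are detours of $e$, then $e\alpha\Rightarrow e\alpha\beta$ by expanding the last edge, and $e\beta\Rightarrow e\alpha\beta$ by expanding the first. Having a common $\Rightarrow$-successor is therefore an equivalence relation, and it is preserved by appending an edge.

This equivalence has finite index. Along an infinite walk, consider the least value that $h$ takes infinitely often on the labels of prefixes. Two sufficiently late positions with this value carry the same edge, and by Lem. 4 they delimit a detour of length at least 2. By König's lemma, every sufficiently long finite walk contains such a detour, and so is equivalent to a shorter walk.

Let $C$ consist of the classes $[\omega]$, each labelled as the last vertex of $\omega$. It has an edge $[\omega]E_x[\omega e]$ whenever $e$ has character $x$ and leaves that vertex. Taking last vertices gives the required map onto $F$.

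In both settings, $C$ inherits seriality from $M$. Let $H$ be its closure, an $\mathcal A$-frame.

**Items 1 and 2.** Labels, matches of trees and witnesses for diamonds pass from $M$ to $F$ and lift to $C$. Conversely, suppose that $\theta$ is satisfiable in $H$. Replacing each occurrence of $\langle x\rangle$ by a suitable $\langle s\rangle$ with $s\in L_x$ gives a formula that entails $\theta$ and is satisfiable in $C$. That formula is satisfiable in $F$, and hence in $M$ by Lem. 6.

**Item 3.** It suffices to show that any finitely many patterns matching at $u$ are implied by a single pattern matching at $u$. For we can then combine one separating pattern for each $v$ with $u\not\preceq v$.

In the two-way setting, re-root the patterns at their distinguished nodes, using converse characters, and identify the roots.

In the one-way setting, let $T(\omega,k)$ be the following pattern, for a walk $\omega$ in $F$. Take a path copying $\omega$, and distinguish its last node. At each node of the path, attach the tree of all walks of length at most $k$ from the corresponding vertex of $F$. Copy the atoms $B^+$ from $F$. We have three facts.

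- (a) $T(\omega,k)$ matches at $[\omega]$. Send each node to the class of the walk leading to it.
- (b) If $\omega\Rightarrow\omega'$ and $k\le k'$, then $T(\omega',k')$ implies $T(\omega,k)$. This is because a detour of an $x$-edge has the endpoints of that edge and a label in $L_x$.
- (c) Each pattern matching at $u$ is implied by some $T(\omega,k)$ with $\omega\in u$.

To see (c), replace each edge of the pattern by a path witnessing its image in $C$, identifying the endpoints if this path is empty. The new pattern implies the old one and has a match in $C$. Let the root go to $[\omega_0]$, and let $\omega_1$ be the image in $F$ of the path from the root to the distinguished node. Then $[\omega_0\omega_1]=u$, and the new pattern maps into $T(\omega_0\omega_1,k)$ for large $k$.

Item 3 follows from (a)–(c) and confluence. Moreover, we may take $P_u=T(\omega_u,k)$ with $\omega_u\in u$ and the same $k$ for all $u$.

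**Item 4.** Let $uE_xv$ be an edge of $C$. We claim that there is a tree $T$, labelled with atoms $B^+$ and having nodes $a,b$, such that:

- some match in $H$ sends $(a,b)$ to $(u,v)$;
- every match $g$ in $H$ satisfies $u\preceq g(a)$, $v\preceq g(b)$ and $g(a)R_xg(b)$.

In the two-way setting, join the distinguished nodes of $P_u$ and $P_v$ by an $x$-edge.

In the one-way setting, $v=[\omega_ue]$ for an $x$-edge $e$. Choose a common $\Rightarrow$-successor of $\omega_ue$ and $\omega_v$. It has the form $\omega\tau$, where $\omega_u\Rightarrow\omega$ and $\tau$ is a detour of $e$. Let $T=T(\omega\tau,k)$, with $a$ at the end of $\omega$ and $b$ at the end of $\omega\tau$. The match in (a) sends $(a,b)$ to $(u,v)$. The second requirement follows from (b), since $T$ contains $T(\omega,k)$ and the label of $\tau$ is in $L_x$.

Now if $u\preceq u'$, then $T$ with $a$ distinguished matches at $u'$, and the image of $b$ is a point $v'\succeq v$ with $u'R_xv'$. Symmetrically, if $v\preceq v'$, distinguishing $b$ gives $u'\succeq u$ with $u'R_xv'$.

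An arbitrary $R_x$-edge of $H$ with $x\in\Delta$ comes from a walk in $C$ with label $s\in L_x$. Apply the preceding step edge by edge, and use $R_s\subseteq R_x$. This gives (F1) and (F2) for $x$, which are (F2) and (F1) for $\bar x$. ∎

We make $H$ an $\mathcal A$-model with order $\preceq$, letting $p$ hold exactly at the points labelled $p^+$. One-node patterns show that all atoms $B^+$ persist along $\preceq$.

**Lemma 8 (Truth Lemma).** *For $B\in S$ and $u\in H$, we have $u\Vdash B$ iff $u$ is labelled $B^+$.*

*Proof.* We use induction on the formula. Atoms, $\bot$, $\land$ and $\lor$ are immediate, since every label of $H$ occurs in $M$.

*Case $\langle x\rangle B$.* Use item 2 of Lem. 7 for one direction. For the other, the tree formula $(\langle x\rangle B)^-\land\langle x\rangle B^+$ is unsatisfiable in $M$, and so in $H$.

*Case $B\supset B'$.* If $u$ is labelled $(B\supset B')^+$, so is every $v\succeq u$, and such a $v$ carries $B'^+$ if it carries $B^+$.

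Otherwise, add $(B\supset B')^-$ to the distinguished node of $P_u$. The resulting tree has a match in $H$, and so in $M$. Let the distinguished node go to $w\in M$, and choose $w'\ge w$ forcing $B$ but not $B'$. Working outwards through the tree with (F1) and (F2), we move the match upwards so that this node goes to $w'$. All positive labels persist. Thus $P_u$, with $B^+$ and $B'^-$ added at the distinguished node, has a match in $M$, and so in $H$. This gives $v\succeq u$ labelled $B^+$ and $B'^-$.

*Case $[x]B$.* The label $([x]B)^+$ persists, and $([x]B)^+\land\langle x\rangle B^-$ is unsatisfiable in $H$. This gives one direction. If $u$ is labelled $([x]B)^-$, argue as in the previous case, choosing $w'\ge w$ with an $R_x$-successor that refutes $B$. We obtain $v\succeq u$ with an $R_x$-successor labelled $B^-$. ∎

Hence $H$ is a finite countermodel for $\Gamma$ and $A$.

### 4.3 The Dichotomy

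**Theorem 2 (Dichotomy).** *Let $\Sigma$ be finite and let $\mathcal A$ be a possibly infinite set of seriality and path axioms. In both the two-way and the one-way setting, the following are equivalent:*

1. *global consequence is decidable;*
2. *global consequence has the FMP;*
3. *$\mathcal A$ has the shortcut property.*

*In the two-way setting, they are also equivalent to:*

4. *the classical logic of $\mathcal A$ is locally tabular.*

*If these conditions hold, then $\mathcal A$ has the same models as one of its finite subsets, and every $L_x$ is regular. If they fail, the halting problem many-one reduces to global consequence.*

*Proof.* Thm. 1 gives $1\Rightarrow3$, $2\Rightarrow3$ and the last assertion. Lems. 5–8 give $3\Rightarrow2$. In the two-way setting, $3\Rightarrow4$ is Lem. 3. Moreover, 4 makes tree formulae well-quasi-ordered, so Lems. 6–8 give $4\Rightarrow2$.

Assume 3. For a fixed bound, the shortcut property is a first-order sentence. By compactness, it holds for some finite $\mathcal A_0\subseteq\mathcal A$, which we take to contain all seriality axioms of $\mathcal A$.

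For $s,t\in\Delta^*$, put $s\trianglelefteq t$ if $R_t\subseteq R_s$ in all $\mathcal A_0$-frames. Applying Lem. 5 to $\mathcal A_0$ and the formulae $\langle s\rangle p$ shows that $\trianglelefteq$ is a well-quasi-order. So, for each $x$, the right sides of the axioms $x\to t$ in $\mathcal A$ all lie above finitely many of them. Adding these finitely many axioms to $\mathcal A_0$ gives a finite set with the same frames as $\mathcal A$.

The $\mathcal A$-models thus have a finite first-order axiomatization, which makes $\models$ recursively enumerable. By the FMP, so is its complement. This proves 1.

Finally, $\trianglelefteq$ is compatible with concatenation and $L_x$ is upward closed. Every upward closed set of such a well-quasi-order on words is regular [11]. ∎

*Remark 2.* In the one-way setting, the shortcut property holds for $\mathsf{IK4}$, for $\mathsf{IS4}$, and for every mono-modal logic with an axiom $a\to a^n$, $n\ge2$. It fails for $\mathsf{IK}$ and for two independent transitive modalities. In the two-way setting, it holds for $\mathsf{IS5}$ and for finite chains of nested equivalence relations. It fails for tense $\mathsf{IS4}$, since preorders need not be difunctional.

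## 5 Theoremhood

When reachability is definable, the dichotomy extends to theoremhood.

**Corollary 1.** *In either setting, suppose that for some $m$, whenever a walk leads from $u$ to $v$ in an $\mathcal A$-frame, so does a walk of length at most $m$. Then the set of theorems of $\mathsf{IK_m}(\Sigma,\mathcal A)$ in $\mathcal L(\Delta)$ is decidable iff $\mathcal A$ has the shortcut property.*

*Proof.* Let $B$ be the conjunction of all $[s]\bigwedge\Gamma$ with $s\in\Delta^*$ and $|s|\le m$. By Thm. 2, it suffices to show that $\Gamma\models A$ *iff* $B\supset A$ is a theorem. The right-to-left direction is clear.

Suppose that $w$ forces $B$ but not $A$. The worlds reachable by a walk from some $w'\ge w$ form a set closed under $R_x$ for $x\in\Delta$, and also under $\le$ by (F1). Restricting to this set gives a countermodel for $\Gamma$ and $A$. ∎

In general, theoremhood behaves very differently. For the rest of this section we work in the two-way setting.

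**Definition 7 (Logic of a Group).** Let $G$ be a group with a finite presentation on the generators $\Sigma^+$, where $\bar x$ denotes the inverse of $x$. We may assume that the relators are closed under $r\mapsto\bar r$ and include all words $y\bar y$. Put
$$\mathcal A_G=\{\mathrm D_x\mid x\in\Sigma\}\cup\{x\to xr\mid x\in\Sigma,\ r\text{ a relator}\}.$$

The Cayley graph of $G$ is an $\mathcal A_G$-frame.

**Lemma 9.** *Every $\mathcal A_G$-frame carries an equivalence relation, and a right action of $G$ on its classes, such that $wR_xv$ iff $[v]=[w]x$. In particular, $R_s\subseteq R_x$ whenever $s=x$ in $G$.*

*Proof.* Take the equivalence generated by the relations $R_r$, for relators $r$. By the path axioms, each set $R_x(w)$ is a union of classes. Applying this to $\bar x$ shows that $R_x(w)$ depends only on $[w]$. It is non-empty by seriality, and it is a single class because $\bar xx$ is a relator. So each character acts on the classes. For a relator $r$, there is a walk labelled $r$ from $w$, and it ends in $[w]$. Hence relators act trivially. ∎

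**Theorem 3 (Transfer).** *For every finitely presented group $G$:*

1. *the set of theorems of $\mathsf{IK_m}(\Sigma,\mathcal A_G)$ is Turing equivalent to the word problem of $G$;*
2. *every non-theorem fails in a finite $\mathcal A_G$-model iff $G$ is residually finite;*
3. *global consequence for $\mathcal A_G$ is decidable iff $G$ is finite.*

*Proof.* (1) Fix $a\in\Sigma$. The formula
$$W_s:=\langle a\rangle\langle s\rangle p\supset\langle a\rangle p$$
is a theorem if $s=1$ in $G$, by Lem. 9. Otherwise it can be refuted in the Cayley graph, ordered by equality. This gives one reduction.

For the other, we use $\mathsf{IS5}$, whose models have a single equivalence relation $R$, with modalities $\Box$ and $\Diamond$. By Thm. 2, its global consequence is decidable and has the FMP.

Let $A$ have modal depth $d$, and let $G_d$ be the set of elements of word length at most $d$. Take new atoms $m_g$ for $g\in G_d$. Whenever the length of $g$ plus the modal depth of $B$ is at most $d$, define $B^g$ by keeping atoms, commuting with the propositional connectives, and setting
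$$(\langle x\rangle B)^g=\Diamond(m_{gx}\land B^{gx}),\qquad([x]B)^g=\Box(m_{gx}\supset B^{gx}).$$
This translation is computable from the word problem. We claim that $A$ is a theorem *iff*
$$\{\Diamond m_g\mid g\in G_d\}\models m_1\supset A^1\quad\text{in }\mathsf{IS5}.\tag{$*$}$$

Let $M$ be an $\mathcal A_G$-model refuting $A$. On $M\times G$, put $(w,g)\le(w',g)$ if $w\le w'$, and put $(w,g)R(v,gs)$ whenever $wR_sv$ for a word $s$. Then $R$ is an equivalence relation satisfying (F1) and (F2). Let $m_g$ hold on $M\times\{g\}$, and copy the other atoms from $M$. Seriality makes each $\Diamond m_g$ true everywhere. By Lem. 9, $(w,g)R(v,gx)$ *iff* $wR_xv$. Induction on $B$ now gives $(w,g)\Vdash B^g$ *iff* $w\Vdash B$. So $(*)$ fails.

Conversely, let $M'$ be a countermodel for $(*)$. Take the pairs $(w,g)\in M'\times G$ such that $g\notin G_d$ or $w\Vdash m_g$. Order them as above, copy the valuation from $M'$, and put $(w,g)R_x(v,gx)$ whenever $wRv$. Conditions (F1) and (F2) hold because the atoms $m_g$ persist. Seriality follows from the assumptions $\Diamond m_g$, and the path conditions hold because relators equal $1$. Induction gives $(w,g)\Vdash B$ *iff* $w\Vdash B^g$, so $A$ fails in this $\mathcal A_G$-model.

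(2) Let $G$ be residually finite and let $A$ be a non-theorem. Choose $M'$ finite, and choose a finite quotient $G'$ of $G$ into which $G_d$ injects. The last construction, with $G'$ in place of $G$, gives a finite $\mathcal A_G$-model refuting $A$.

Conversely, let $s\ne1$ in $G$. In a finite model refuting $W_s$, the element $s$ acts non-trivially on the finitely many classes of Lem. 9. So $s$ survives in a finite quotient of $G$.

(3) If $G$ is finite, every walk longer than $|G|\cdot|\Sigma|$ has two steps with the same character starting in the same class. These form a shortcut. If $G$ is infinite, its Cayley graph has arbitrarily long geodesics, and these have no shortcuts. Now apply Thm. 2. ∎

We use the following facts about finitely presented groups (see also [21]).

- Every recursively enumerable Turing degree is the degree of a word problem [4].
- The finite presentations with decidable word problem form a $\Sigma^0_3$-complete set, and no single partial algorithm solves the word problem for all of them [5].
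- The Baumslag–Solitar group $BS(2,3)$ has a decidable word problem and is not residually finite [2,21].
- The Adian–Rabin construction computes, from an instance of the halting problem, a finite presentation. The group is trivial if the instance halts, and contains $BS(2,3)$ otherwise [21].

**Corollary 2.** *Consider the logics $\mathsf{IK_m}(\Sigma,\mathcal A)$, with converses and seriality allowed, as $\Sigma$ and $\mathcal A$ range over finite sets.*

1. *Their sets of theorems realize exactly the recursively enumerable Turing degrees.*
2. *The pairs $(\Sigma,\mathcal A)$ with decidable theoremhood form a $\Sigma^0_3$-complete set. No single partial algorithm decides theoremhood for all these pairs.*
3. *Some decidable logic has a non-theorem that holds in all its finite models. It is undecidable whether a given logic has such a non-theorem.*
4. *The pairs with decidable global consequence form a $\Sigma^0_1$-complete set. A single partial algorithm decides global consequence for all these pairs.*

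*Proof.* The examples and lower bounds follow from Thm. 3 and the four facts, since $\mathcal A_G$ and $W_s$ are computable from the presentation and $s$.

The sets of theorems are uniformly recursively enumerable, which gives the upper bounds in 1 and 2. In 4, the shortcut property says that some sentence in a computable sequence of first-order sentences is valid, which is a $\Sigma^0_1$ condition. The algorithm searches in parallel for a first-order proof and a finite countermodel. ∎

## 6 Conclusion

Over a finite alphabet, one condition on walks determines whether an intuitionistic grammar logic has decidable global consequence, and the same condition determines whether finite countermodels suffice. This holds for arbitrary axioms in the full language, and for converse-free axioms in the converse-free language. Theoremhood in the full language, in contrast, is as varied as the word problem for finitely presented groups.

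Two questions are not settled here. The first concerns languages that omit converses occurring in the axioms. There, a walk without shortcuts may have long backward edges, and the proof of Lem. 2 does not apply. The second is whether decidability of theoremhood has a structural characterization for finite sets of path axioms without seriality, since Thm. 3 uses seriality essentially.
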